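# A Short Proof of the Spanning-Tree Bound for State-to-State Transfer in Bilinear Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional bilinear quantum systems with one unbounded control. We assume the Lie rank condition, a simple control spectrum, and a connected graph of non-resonant transitions. We give a short proof of Chambrion's upper bound on the state-to-state transfer time, with the same constants. It rests on the fact that any two states are joined by one $SU(2)$ matrix per edge of a spanning tree. On $SU(d)$ the statement is recovered in full. On $U(d)$ the larger of the two constants is recovered as stated. The smaller one holds up to a global phase, and an example shows that it can fail for exact transfer. For the companion bound on unitary synthesis our result is partial: on $SU(d)$, or for a control operator of non-zero trace, we obtain it within a factor $2$ for all $d$, and as stated for $d\le3$ and $d\ge10^5$.

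## 1 Introduction

### 1.1 Bilinear systems and their transfer times

Let $d\ge2$, let $G$ be $SU(d)$ or $U(d)$, and let $A,B$ belong to its Lie algebra $\mathfrak g$. A locally integrable real control $u$ defines a propagator $X^u_t\in G$ by
$$\dot X=(A+u(t)B)X,\qquad X_0=I. \tag{1.1}$$
We choose an orthonormal basis $(\phi_j)$ in which $B=\operatorname{diag}(ib_1,\dots,ib_d)$. We write $\omega_{jk}=b_k-b_j$, and $D$ for the diagonal part of $A$. The quantities to be estimated are
$$\tau^{\max}_{\rm SS}=\sup_{\|\psi_0\|=\|\psi_f\|=1}\inf\{t>0:\exists u,\ X^u_t\psi_0=\psi_f\},\qquad
\tau^{\max}_{\rm US}=\sup_{X_f\in G}\inf\{t>0:\exists u,\ X^u_t=X_f\}.$$

**Assumption 1.** The numbers $b_j$ are distinct, and $A,B$ generate $\mathfrak g$.

### 1.2 Main results

The following notions are those of [4].

**Definition 1 (Coupling Graph and Weights).** A pair $e=\{j,k\}$ with $j\ne k$ is *coupled* if $A_{jk}\neq0$. For such a pair, $M_e$ is the least integer $n\ge1$ such that $|\omega_{lm}|=n|\omega_{jk}|$ for another coupled pair $\{l,m\}$, with $M_e=\infty$ if there is none. The pair is *non-resonant* if $M_e\geq2$. The non-resonant pairs are the edges of the *coupling graph* on $\{1,\dots,d\}$, and carry the weights
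$$w_e=\frac{\alpha_e}{|A_{jk}|},\qquad \alpha_e=\Big(\cos\frac{\pi}{M_e+1}\Big)^{-1}\in[1,2].$$

**Assumption 2.** The coupling graph is connected.

We fix any spanning tree $T$ of this graph. Our subject is the following result.

**Proposition 1 (State-to-State Transfer).** *Let Assumptions 1 and 2 hold.*

*(i) One has $\tau^{\max}_{\rm SS}\le\pi\sum_{e\in T}w_e$.*

*(ii) Suppose that the gaps $b_2-b_1,\dots,b_d-b_{d-1}$ are linearly independent over $\mathbb Q$. Then*
$$\tau^{\max}_{\rm SS}\le\frac\pi2\sum_{e\in T}w_e,$$
*provided that $\operatorname{Tr}B=0$ (which is automatic on $SU(d)$) or that $b_1,\dots,b_d$ are linearly independent over $\mathbb Q$. Without this proviso, the same bound holds for reaching the target up to a global phase.*

For $G=SU(d)$ this is exactly [4, Proposition 5]. For $G=U(d)$ the proviso in (ii) is absent from [4], but exact transfer within that time can then be impossible (Example 1). The version used later in [5] assumes independent eigenvalues and is covered by (ii).

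The same tools apply to propagators. Put $w=\max_{e\in T}w_e$.

**Proposition 2 (Unitary Synthesis).** *Let Assumptions 1 and 2 hold, and suppose that $G=SU(d)$ or $\operatorname{Tr}B\ne0$. Then*
$$\tau^{\max}_{\rm US}\le\pi w\,\min\Big\{\frac{(d-1)(d+2)}4,\ 10\,d^{3/2}\sqrt{\ln d}\Big\}. \tag{1.2}$$

The bound stated in [4, Proposition 6] is $\pi w\,d(d+4)/8$. Estimate (1.2) implies it for $d\le3$ and for $d\ge10^5$, and has a smaller order of growth. For $4\le d<10^5$ we claim it only up to a factor $2$. Section 4 shows that the stated bound can fail when $G=U(d)$ and $\operatorname{Tr}B=0$, and that its derivation has a gap on $SU(d)$ as well. We do not revisit the lower bounds or the rotor application of [4].

### 1.3 Earlier work and comparison

#### 1.3.1 Upper bounds for the control time

Agrachev and Chambrion [1] estimated the control time when the spectrum of $B$ has maximal rational rank and no coupling vanishes. Lee, Arenz, Burgarth and Rabitz [11] obtained a bound of order $d^3$ for any connected graph, with $d$ diagonal controls. Connected families of non-resonant transitions were used to prove controllability in [2]. Chambrion [4] obtained the weights $w_e$, and his proof of the state-to-state bound is the only one we know of.

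#### 1.3.2 What is simplified

We keep the plan of [4], which is to relax the dynamics, isolate an edge, and route along the tree. The main change is in the routing.

- **Routing.** In [4], populations and phases are treated separately. This requires an oriented flow graph, explicit Givens parameters, and a gather–scatter protocol with phase alignment on a core subtree. Here a single induction on complex amplitudes (Lemma 6) serves in all cases. The constants $\pi/2$ and $\pi$ come from two factorizations of a $2\times2$ matrix.
- **Edge isolation.** One average over the real line and one trigonometric identity replace the Cesàro elimination, the Fejér–Riesz theorem and the eigenvalue problem.
- **Relaxation.** Only one inclusion between attainable sets is needed, and the Lie product formula gives it.

#### 1.3.3 What is borrowed

The weight in Lemma 4 is Fejér's extremal polynomial [6], and the idea of using it for this problem is Chambrion's. Relaxation by fast controls is classical [9], and the product formula is used for decoupling in [11]. The passage from approximate to exact transfer is a standard argument [8], also found in [4]. The elimination in Section 3.4 is that of [13], carried out on trees in [3]. The appendix uses parallel scheduling of Givens rotations, as studied in [12], and random trigonometric polynomials in the spirit of [14].

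### 1.4 Outline

Section 2 reduces the problem to a relaxed system. Sections 3.1–3.3 complete the proof of Proposition 1, which uses nothing that comes after them. The two bounds of Proposition 2 are proved in Section 3.4 and Appendix A. Section 4 contains the counterexamples.

## 2 Reduction to a Relaxed System

Set $A(v)=e^{-vB}Ae^{vB}$. Let $\mathcal C$ be the closed convex hull of $\{A(v):v\in\mathbb R\}$, and let $K$ be the closure of $\{e^{vB}:v\in\mathbb R\}$.

**Definition 2 (Relaxed Controls).** A piecewise continuous map $N:[a,b]\to\mathfrak{su}(d)$ is *admissible* if
$$D+e^{sD}N(s)e^{-sD}\in\mathcal C\qquad(a\le s\le b).$$
It *generates* the matrix $V(b)$, where $\dot V=NV$ and $V(a)=I$. We denote by $\mathcal W_t$ the set of products $\Lambda V$, where $\Lambda\in K$ and $V$ is generated by an admissible map on $[0,t]$.

Let $\mathcal A_t$ be the set of propagators of (1.1) at times at most $t$. We use one result from control theory, the accessibility theorem [10, 15]: *if $A,B$ generate $\mathfrak g$, then $\mathcal A_\varepsilon$ has non-empty interior in $G$ for every $\varepsilon>0$.*

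**Lemma 3 (From Relaxed to Exact Transfer).** *Let Assumption 1 hold. If every unit vector is mapped to every unit vector by some element of $\mathcal W_t$, then $\tau^{\max}_{\rm SS}\le t$. If $\mathcal W_t=G$, then $\tau^{\max}_{\rm US}\le t$.*

*Proof.* **Step 1: approximation.** Put $\tau(X)=\inf\{s>0:X\in\overline{\mathcal A_s}\}$. The sublevel sets of $\tau$ are closed, and concatenation of controls gives $\tau(XX')\le\tau(X)+\tau(X')$. Since $e^{\varepsilon A+vB}\to e^{vB}$ as $\varepsilon\to0$, the function $\tau$ vanishes on $K$.

Consider the closed set of those $\Omega\in\mathfrak g$ such that $\tau(e^{s\Omega})\le s$ for all $s\geq0$. It contains each $A(v)$, because $e^{sA(v)}=e^{-vB}e^{sA}e^{vB}$. It is convex by the product formula $e^{P+Q}=\lim_n(e^{P/n}e^{Q/n})^n$. Hence it contains $\mathcal C$.

Thus the solution of $\dot Y=\Omega(s)Y$, $Y(0)=I$, satisfies $\tau(Y(t))\le t$ for every step function $\Omega$ with values in $\mathcal C$. By uniform approximation, the same holds for piecewise continuous $\Omega$. If $N$ is admissible, then $Y(s)=e^{sD}V(s)$ is such a solution. Since $K$ commutes with $D$, we obtain
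$$e^{tD}\,\mathcal W_t\subset\overline{\mathcal A_{t+\varepsilon}}\qquad\text{for every }\varepsilon>0. \tag{2.1}$$

**Step 2: exactness.** Take a non-empty open set $O\subset\mathcal A_\varepsilon$. Under the first hypothesis, $e^{tD}\mathcal W_t\psi_0$ is the whole sphere. By (2.1), $\mathcal A_{t+\varepsilon}\psi_0$ is dense, so it meets the open set $O^{-1}\psi_f$. Hence $\psi_f\in\mathcal A_{t+2\varepsilon}\psi_0$. Under the second hypothesis, $\mathcal A_{t+\varepsilon}$ is dense in $G$ and meets $O^{-1}X_f$, so $X_f\in\mathcal A_{t+2\varepsilon}$. Let $\varepsilon\to0$. ∎

## 3 Upper Bounds by Routing along a Tree

Assumptions 1 and 2 are in force throughout this section and the appendix.

### 3.1 Isolating an Edge

For a trigonometric polynomial $p$, or a uniform limit of such polynomials, write
$$\langle p\rangle=\lim_{L\to\infty}\frac1{2L}\int_{-L}^Lp(v)\,dv,\qquad \hat p(\omega)=\langle p(v)e^{i\omega v}\rangle .$$
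If $p\ge0$ and $\langle p\rangle=1$, then $\langle p(v)A(v)\rangle$ is a limit of barycentres of the matrices $A(v)$. Since $A(v)_{lm}=A_{lm}e^{i\omega_{lm}v}$, this means that
$$\big(A_{lm}\,\hat p(\omega_{lm})\big)_{l,m}\in\mathcal C. \tag{3.1}$$
For an edge $e=\{j,k\}$ with $j<k$, and $z\in\mathbb C$, let $Z_e(z)=z\,\phi_j\phi_k^*-\bar z\,\phi_k\phi_j^*$.

**Lemma 4 (Edge Isolation).** *If $e\in T$ and $|z|\le1/w_e$, then $D+Z_e(z)\in\mathcal C$.*

*Proof.* Take an integer $M$ with $2\le M\le M_e$ and a real number $\varphi$. Set
$$s_n=\sin\frac{n\pi}{M+1},\qquad p(v)=\Big|\sum_{n=1}^Ms_ne^{in(\omega_{jk}v-\varphi)}\Big|^2\Big/\sum_{n=1}^Ms_n^2 .$$
Then $p\ge0$ and $\langle p\rangle=1$. The frequencies of $p$ are $n\omega_{jk}$ with $|n|<M$, so $\hat p(\omega_{lm})=0$ for every coupled pair other than $e$. From $s_0=s_{M+1}=0$ and $s_{n-1}+s_{n+1}=2s_n\cos\frac\pi{M+1}$ we get
$$\hat p(\omega_{jk})=e^{i\varphi}\,\frac{\sum_{n=1}^Ms_ns_{n+1}}{\sum_{n=1}^Ms_n^2}=e^{i\varphi}\cos\frac\pi{M+1}.$$
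Apply (3.1) with $M=M_e$, or let $M\to\infty$ if $M_e=\infty$. This gives every $z$ of modulus $1/w_e$, and convexity gives the disc. ∎

### 3.2 Givens Rotations

Let $SU(2)_e\subset SU(d)$ be the copy of $SU(2)$ acting on the two coordinates of $e$. A *rotation* on $e$ is an element of $SU(2)_e$ whose diagonal entries are real and non-negative. Equivalently, it is a matrix $\exp Z_e(z)$ with $|z|\le\pi/2$. Conjugation by a diagonal unitary matrix changes only the argument of $z$.

**Corollary 5 (Cost of Rotations).** *A product of rotations on edges $e_1,\dots,e_m$ of $T$ is generated on $[0,t]$ whenever $t\ge\frac\pi2\sum_rw_{e_r}$.*

*Proof.* By Lemma 4, the constant $N=Z_e\big(2z/(\pi w_e)\big)$ is admissible on every interval when $|z|\le\pi/2$. It generates $\exp Z_e(z)$ in time $\frac\pi2w_e$. Concatenate these controls, and take $N=0$ for the remaining time. ∎

Every element of $SU(2)_e$ is a diagonal matrix times one rotation, and is also a product of two rotations. Indeed, write $a=|a|\zeta$ and $b=|b|\xi$ with $|\zeta|=|\xi|=1$. Then
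$$\begin{pmatrix}a&b\\-\bar b&\bar a\end{pmatrix}
=\begin{pmatrix}\zeta&0\\0&\bar\zeta\end{pmatrix}\begin{pmatrix}|a|&\bar\zeta b\\-\zeta\bar b&|a|\end{pmatrix}
=\begin{pmatrix}0&\xi\\-\bar\xi&0\end{pmatrix}\begin{pmatrix}|b|&-\xi\bar a\\\bar\xi a&|b|\end{pmatrix}. \tag{3.2}$$

### 3.3 The Bound for State-to-State Transfer

**Lemma 6 (One Factor per Edge).** *Let $T$ be any tree on $d\ge2$ vertices, and let $x,y\in\mathbb C^d$ have the same norm. Then $y=Wx$, where $W$ is a product, in some order, of one element from each group $SU(2)_e$, $e\in T$.*

*Proof.* The group $SU(2)$ is transitive on each sphere of $\mathbb C^2$ centred at $0$, which settles the case $d=2$. For $d>2$, let $\ell$ be a leaf and $e$ its edge. The inverse of a product of the required form has the same form, so we may exchange $x$ and $y$ and assume $|x_\ell|\ge|y_\ell|$. By transitivity, some $g\in SU(2)_e$ satisfies $(gx)_\ell=y_\ell$. The restrictions of $gx$ and $y$ to the other vertices then have the same norm. Apply the induction hypothesis to them, on the tree with $\ell$ removed. ∎

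*Proof of Proposition 1.* Given unit vectors $x$ and $y$, take $W$ from Lemma 6. By Lemma 3, it suffices to show that $W\in\mathcal W_t$, where $t$ is the claimed bound.

(i) The second factorization in (3.2) writes $W$ with two rotations per edge, and Corollary 5 applies.

(ii) Let $\Delta$ be the group of diagonal matrices in $SU(d)$. Use the first factorization in (3.2) and move the diagonal factors to the left. This writes $W$ as an element of $\Delta$ times one rotation per edge. By Corollary 5, it remains to check that $\Delta\subset K$.

If $b_1,\dots,b_d$ are independent over $\mathbb Q$, Kronecker's theorem shows that $K$ contains all diagonal unitary matrices. If $\operatorname{Tr}B=0$, the rational span of $b_1,\dots,b_{d-1}$ contains the $d-1$ independent gaps. So $b_1,\dots,b_{d-1}$ are independent, and Kronecker's theorem gives $K=\Delta$.

For the last assertion, replace $A$ and $B$ by their traceless parts. These generate $\mathfrak{su}(d)$ and have the same gaps and weights, while each propagator is multiplied by a scalar of modulus one. ∎

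### 3.4 A Bound for Unitary Synthesis

*Proof of the first bound in Proposition 2.* The hypothesis gives $G=K\cdot SU(d)$. By Lemma 3, it suffices to generate every $W\in SU(d)$ on $[0,t]$, where $t$ is the claimed bound.

A single rotation can annihilate either of the two coordinates of a vector on its edge: take an element of $SU(2)_e$ that does so, and drop its diagonal factor in (3.2). Let $\ell$ be a leaf and $e$ its edge. Emptying the vertices outside $e$, farthest first, we bring $W\phi_\ell$ onto $e$ with $d-2$ rotations. Two more send it to $\phi_\ell$.

Thus $d$ rotations reduce $W$ to an element of $SU(d-1)$ acting on a smaller tree. Inverses of rotations are rotations, so $W$ is a product of $d+(d-1)+\dots+2=(d-1)(d+2)/2$ rotations. Corollary 5 concludes. ∎

## 4 Limits of Validity

In both examples $G=U(2)$, and there is a single edge, of weight $1$. Assumption 1 holds because $[B,A]$ and $[B,[B,A]]$ generate $\mathfrak{su}(2)$ and one of $A,B$ has non-zero trace.

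**Example 1 (The Proviso in Proposition 1).** Take
$$A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0&i\end{pmatrix}.$$
The only gap is non-zero, so the rank condition on the gaps holds. For any control, the state satisfies $\dot\psi_1=\psi_2$. Hence $r=\operatorname{Re}\psi_1$ obeys $|\dot r|\le\sqrt{1-r^2}$. Steering $\phi_1$ to $-\phi_1$ therefore takes time at least $\int_{-1}^1(1-r^2)^{-1/2}dr=\pi$. The constant $\pi/2$ fails, and the bound (i) is attained.

**Example 2 (The Hypothesis in Proposition 2).** For $\varepsilon>0$ take
$$A=\begin{pmatrix}i\varepsilon&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}i&0\\0&-i\end{pmatrix}.$$
Then $\det X^u_t=e^{i\varepsilon t}$, so $\tau^{\max}_{\rm US}\ge\pi/\varepsilon$. No bound in terms of $d$ and $w$ alone is possible.

**Remark 1 (Number of Rotations).** The constant $\pi d(d+4)/8$ is derived in [4, Section 3.4] from a factorization into at most $d^2/4+d-1$ rotations and a diagonal matrix. For each of the finitely many sequences of edges, such products depend smoothly on at most $d^2/2+3d-2$ real parameters. For $d\ge6$ this is less than $d^2-1$, so they cannot cover $SU(d)$. This is a gap in that argument, not a counterexample to the inequality on $SU(d)$.

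## A Unitary Synthesis in Large Dimension

We prove the second bound in (1.2) by driving many edges at once. For $d=2$ it follows from the first, so assume $d\ge3$.

Let $j$ be a vertex, $L$ a non-empty set of its neighbours in $T$, and $c$ a unit vector supported in $L$. Put $S=c\,\phi_j^*-\phi_jc^*$, so that $e^{2\pi S}=I$. We call $e^{\theta S}$ a *star rotation*, with centre $j$, support $\{j\}\cup L$ and size $|L|$.

A suitable star rotation annihilates the coordinates in $L$ of any given vector. Indeed, for some $c$, the restriction of the vector to $\{j\}\cup L$ is a scalar multiple of a real combination of $\phi_j$ and $c$, and $e^{\theta S}$ rotates their real span.

A *layer* is a product of star rotations with disjoint supports. Its size is the sum of their sizes.

**Lemma 7 (Factorization into Layers).** *Every $W\in SU(d)$ is a product of an element of $\Delta$ and at most $6d$ layers, of total size $d(d-1)/2$.*

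*Proof.* Take a closed walk of length $2(d-1)$ through all vertices of $T$. Relabel the vertices so that their times of last visit satisfy $0\le n_1<\dots<n_d\le2(d-1)$. Then $\{k,\dots,d\}$ spans a subtree $T_k$, and $\operatorname{dist}(k,k')\le n_{k'}-n_k$ for $k<k'$.

For $k=1,\dots,d-1$, perform the following sweep. Root $T_k$ at $k$, and go through its vertices $j$ that have children, by decreasing distance from $k$. At each $j$, multiply the current matrix on the left by a star rotation that annihilates the entries of column $k$ at the children of $j$. After the sweep, column $k$ is supported on the diagonal, and by unitarity so is row $k$. The final matrix lies in $\Delta$, and the total size used is $\sum_k(d-k)=d(d-1)/2$.

Give the rotation of sweep $k$ with centre $j$ the integer date $n_k+3k-\operatorname{dist}(j,k)$. The dates lie in $(-d,5d)$. We check that when two supports meet, the rotation applied first has the strictly smaller date. Within one sweep the centres are then child and parent, and this is clear. For sweeps $k<k'$ the centres satisfy $\operatorname{dist}(j,j')\le2$, so the later date minus the earlier one is at least
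$$3+\operatorname{dist}(k,k')+\operatorname{dist}(j,k)-\operatorname{dist}(j',k')\ge1 .$$
Sorting by date therefore exchanges only commuting factors, and the factors of a given date form a layer. The inverse of a layer is a layer of the same size, which gives the result. ∎

We use Hoeffding's inequality [7, Theorem 2]: a sum of independent centred random variables, with values in intervals of lengths $\ell_r$, is at most $-y<0$ with probability at most $\exp(-2y^2/\sum_r\ell_r^2)$.

**Lemma 8 (Cost of a Layer).** *A layer of size $m$ is generated on every interval $J$ of length $h=5\pi w\sqrt{m\ln d}$.*

*Proof.* Put $\sigma=2\pi w\sqrt m$ and $\lambda=2\sigma\sqrt{\ln d}$.

**Step 1: a weight for several edges.** For a skew-adjoint matrix $Z$ supported on the edges of $T$, define
$$q_Z(v)=2\operatorname{Re}\sum_{\{j,k\}\in T,\ j<k}\frac{Z_{jk}}{A_{jk}}e^{-i\omega_{jk}v},\qquad
\rho_Z=\max(0,-\lambda-q_Z),\qquad \gamma(Z)=\lambda+d^2\langle\rho_Z\rangle .$$
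By Weierstrass's theorem, $\rho_Z$ is a uniform limit of trigonometric polynomials. The function $\gamma$ is positive and continuous. By non-resonance, $A_{jk}\hat q_Z(\omega_{jk})=Z_{jk}$ for all $j,k$.

The set $F=\{\omega_{jk}:j\ne k\}$ is symmetric and has at most $d^2-1$ elements, and $|\hat\rho_Z|\le\langle\rho_Z\rangle$. Hence both brackets in
$$p(v)=\big[\lambda+q_Z(v)+\rho_Z(v)\big]+\Big[(d^2-1)\langle\rho_Z\rangle-\sum_{\omega\in F}\hat\rho_Z(\omega)e^{-i\omega v}\Big]$$
are real and non-negative. Moreover $\langle p\rangle=\gamma(Z)$, and $\hat p=\hat q_Z$ on $F$. Applying (3.1) to $p/\gamma(Z)$ gives
$$D+Z/\gamma(Z)\in\mathcal C. \tag{A.1}$$

**Step 2: a random logarithm.** Write the layer as $\prod_re^{\theta_rS_r}$, with $\theta_r\in[0,2\pi)$ and sizes $m_r$. Independently for each $r$, let $\Theta_r$ equal $\theta_r-2\pi$ with probability $\theta_r/2\pi$, and $\theta_r$ otherwise. These variables are centred. With $Z=\sum_r\Theta_rS_r$, the layer equals $e^Z$ for every outcome.

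Let a superscript $s$ denote conjugation by $e^{sD}$, as in $Z^s=e^{sD}Ze^{-sD}$. Since $1/|A_{jk}|\le w$ on $T$, the Cauchy–Schwarz inequality gives $|q_{S_r^s}|\le2w\sqrt{m_r}$. For fixed $s$ and $v$, Hoeffding's inequality with $\ell_r=4\pi w\sqrt{m_r}$ yields
$$\mathbb E\,\rho_{Z^s}(v)=\int_\lambda^\infty\mathbb P\big(q_{Z^s}(v)\le-y\big)\,dy\le\int_\lambda^\infty\frac y\lambda\,e^{-y^2/2\sigma^2}dy=\frac{\sigma^2}{\lambda d^2}.$$
As $\ln d\ge1$, it follows that $\mathbb E\,\gamma(Z^s)\le\lambda+\sigma^2/\lambda\le h$. We can therefore fix an outcome with $\int_J\gamma(Z^s)\,ds\le h^2$.

**Step 3: the control.** By the Cauchy–Schwarz inequality, $\kappa=\int_Jds/\gamma(Z^s)\ge1$. The map $N(s)=Z/(\kappa\gamma(Z^s))$ is admissible by (A.1), since $\mathcal C$ is convex and contains $D$. Its values commute and its integral over $J$ is $Z$, so it generates $e^Z$. ∎

*Proof of the second bound in Proposition 2.* As in Section 3.4, it suffices to generate every $W\in SU(d)$. Factor $W$ by Lemma 7. Matching diagonal entries leaf by leaf writes the factor in $\Delta$ as a product of one diagonal element of $SU(2)_e$ per edge. By (3.2) and Corollary 5, this factor costs at most $\pi w(d-1)$. By Lemma 8 and the Cauchy–Schwarz inequality, the total time is at most
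$$\pi w(d-1)+5\pi w\sqrt{\ln d}\,\sqrt{6d\cdot d^2/2}\ \le\ 10\pi w\,d^{3/2}\sqrt{\ln d}.$$
Take $N=0$ for the remaining time and apply Lemma 3. ∎

For $d\ge10^5$ one has $d\ge6400\ln d$, so this bound is at most $\pi wd^2/8$. This justifies the comparison made after Proposition 2.
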